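# A Positive Selective Scan of Width W Tracks Θ(W/t) Parities at Time t

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal selective state-space models with gates in $(0,1)$, a clock, and a linear readout are universal at every finite horizon, so they can imitate models with negative or complex gates. We determine how many states the imitation takes. A signed model with $n$ states can be simulated exactly for $T$ steps with $nT$ positive-gate states. In the worst case, order $nT$ is necessary even to get the signs of the outputs right. This lower bound is a direct-sum theorem for parity, and it holds at unlimited precision.

The cost is not always additive. Suppose that the parity of stream $j$ is needed after $L_j$ steps, where $L_1\ge\dots\ge L_n$. Exact computation takes precisely $\sum_j L_j$ states. Approximation to any accuracy takes only $\max_k kL_k$ states, and this is optimal within a factor of seven. Some targets therefore have approximate width $W$ and exact width $W\ln W+O(W)$. Finally, with $D$ linearly coupled layers, the optimal total width for $n$ parities of length $T$ is $\Theta(nT/D+n+T)$.

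## 1 Introduction

A selective state-space model (SSM) multiplies each coordinate of its state by a gate chosen by the current token. In Mamba and Mamba-2 the gate is the exponential of a negative number, so it lies in $(0,1)$ (Gu and Dao, 2024; Dao and Gu, 2024). It can shrink a stored value but cannot reverse its sign. At finite precision, such models cannot compute parity at all lengths (Sarrof et al., 2024; Grazzi et al., 2025). This limitation has motivated negative gates and the complex gates of Mamba-3 (Lahoti et al., 2026).

At a fixed horizon the limitation disappears. Maruyama (2026) proved that one clocked diagonal scan with gates in $(0,1)$ and a linear readout approximates every continuous causal map. That paper also gives a small realization when the sampled target is a sum of few products, using one state coordinate per product. The small realization requires the factors to be nonnegative, because they become gates.

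We ask what this hypothesis costs. How many positive coordinates replace $n$ signed ones, and can the replacements share states? For one product of $L$ signs, about $L$ positive products are necessary and sufficient (Basu et al., 2008). For $n$ products, combining this with a dimension bound gives only order $n+L$, while separate simulation uses $nL$. Each gate may depend on all the streams, so there is much room for sharing.

The answer depends on the lifetimes of the products. Draw a diagram whose $j$th row has length $L_j$, the number of factors in the $j$th product. The exact width is the *area* of this diagram. The approximate width is, up to a constant, the area of its *largest rectangle*. Products of equal lifetime save at most a constant factor by sharing. Products of different lifetimes can all occupy the same coordinates.

Our results are as follows:

- We simulate any signed scan of width $n$ exactly with $nT$ positive coordinates. For any width $W$, a single positive scan approximates the first $\lfloor W/t\rfloor$ signed coordinates at every time $t$.
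- We prove that the area is the exact width. We also prove that one seventh of the largest rectangle is necessary for any uniform error below $1$.
- We determine, up to constant factors, how linear coupling between layers reduces the total width.

Section 2 defines the models and targets. Section 3 gives the simulation, and Section 4 the lower bounds. Section 5 treats depth, and Section 6 discusses earlier work.

## 2 Positive and signed selective scans

### 2.1 The two models

Fix a compact token set $X$ and a horizon $T$. Dependence on the clock is written as a subscript, and $\odot$ is the coordinatewise product.

**Definition 2.1 (Positive scan).** A positive scan of width $W$ computes

$$h_0=0,\qquad h_t=\lambda_t(x_t)\odot h_{t-1}+b_t(x_t),\qquad \widehat y_t=C_t(x_t)h_t, \tag{1}$$

with continuous selectors $\lambda_t:X\to(0,1)^W$, $b_t:X\to\mathbb R^W$ and $C_t:X\to\mathbb R^{m\times W}$.

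This is the clocked diagonal selective SSM of Maruyama (2026, Definition 2.1). Only the gates are required to be positive.

A *signed scan* has the same form with arbitrary continuous real gates. We write its state recurrence as

$$z_0=0,\qquad z_t=a_t(x_t)\odot z_{t-1}+\beta_t(x_t)\in\mathbb R^n. \tag{2}$$

Replacing $z_t$ by $c^tz_t$ for a small $c>0$ puts the gates in $(-1,1)$, so contraction plays no role in the comparison.

### 2.2 Products with several lifetimes

Let $X=[-1,1]^n$. We call the $j$th coordinate of the tokens *stream* $j$, and put

$$\chi_{j,t}(x)=x_{1,j}x_{2,j}\cdots x_{t,j}.$$

On tokens in $\{\pm1\}^n$, this is the parity of the stream.

Fix integers $L_1\ge\dots\ge L_n\ge1$ and $T=L_1+1$. The *product target* has $n$ outputs. Output $j$ equals $\chi_{j,L_j}$ at time $L_j+1$ and is zero at other times. A signed scan of width $n$ computes it. The case $n=1$, $L_1=2$ is the target that Maruyama uses to separate selective from fixed transitions. The delay of one step prevents the readout from supplying the last factor.

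**Definition 2.2 (Three widths).** For the product target:

- $W_{\rm ex}$ is the least width of a positive scan that computes it exactly.
- $W_{\rm app}$ is the least $W$ such that, for every $\varepsilon>0$, some positive scan of width $W$ has uniform error below $\varepsilon$.
- $W_{\rm sgn}$ is the least width of a positive scan with $\chi_{j,L_j}\,\widehat y_{L_j+1,j}>0$ for all $j$ and all sequences of tokens in $\{\pm1\}^n$.

We have $W_{\rm sgn}\le W_{\rm app}\le W_{\rm ex}$. Every scan narrower than $W_{\rm sgn}$ has uniform error at least $1$.

## 3 Removing signs by rational interpolation

### 3.1 The simulation theorem

We encode the signed coordinates in the poles of one rational function. The positive scan stores values of that function.

**Theorem 3.1 (Positive simulation).** *Consider a signed scan (2) of width $n$ and horizon $T$.*

*(a) There is a positive scan of width $nT$ such that, for each $t\le T$, the state $z_t$ is a fixed linear function of $h_t$.*

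*(b) For every $W\ge1$ and $\varepsilon>0$, there are a positive scan of width $W$ and linear functionals $\ell_{t,j}$ such that*

$$\sup_{x_{1:t}\in X^t}|\ell_{t,j}(h_t)-z_{t,j}|<\varepsilon\qquad\text{whenever } j\le n,\ t\le T,\ jt\le W. \tag{3}$$

*Proof.* We build one family of scans and then choose its scales in two ways.

*(i) The scan.* Choose distinct nodes $\theta_1,\dots,\theta_W\in[0,1]$ and small scales $\delta_1,\dots,\delta_n>0$. Define rational functions of $\theta$ by $P_0=0$ and

$$g_t(\theta)=1+\sum_{j=1}^n\frac{\delta_j\,a_{t,j}(x_t)}{\theta+j},\qquad P_t(\theta)=g_t(\theta)P_{t-1}(\theta)+\sum_{j=1}^n\frac{\delta_j^t\,\beta_{t,j}(x_t)}{(\theta+j)^t}. \tag{4}$$

Set $h_{t,i}=2^{-t}P_t(\theta_i)$. This is a scan with gates $g_t(\theta_i)/2$. The gates lie in $(1/4,3/4)$ once all the scales are small enough.

*(ii) Exact decoding.* Let $\mathcal R_{k,t}$ be the space of functions

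$$Q(\theta)\Big/\prod_{j=1}^k(\theta+j)^t,\qquad Q\text{ a polynomial of degree less than }kt.$$

These are the rational functions that vanish at infinity and have poles only at $-1,\dots,-k$, each of order at most $t$. Induction on $t$ in (4) gives

$$P_t\in\mathcal R_{n,t},\qquad \lim_{\theta\to-j}(\theta+j)^tP_t(\theta)=\delta_j^t\,z_{t,j}. \tag{5}$$

For the second identity, note that $(\theta+j)g_t(\theta)\to\delta_ja_{t,j}(x_t)$. The limits divided by $\delta_j^t$ therefore obey (2).

If $kt\le W$, evaluation at the nodes is injective on $\mathcal R_{k,t}$. Hence for each $j\le k$ there is a linear functional $\Lambda_{k,t,j}$ on $\mathbb R^W$ with

$$\Lambda_{k,t,j}\big(P(\theta_1),\dots,P(\theta_W)\big)=\lim_{\theta\to-j}(\theta+j)^tP(\theta)\qquad(P\in\mathcal R_{k,t}). \tag{6}$$

It does not depend on the scales. For $W=nT$ we obtain $z_{t,j}=(2/\delta_j)^t\Lambda_{n,t,j}(h_t)$, which proves (a).

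*(iii) Approximate decoding.* Take $\delta_1=\delta<1$ and $\delta_{j+1}=\delta_j^{T+1}$. Suppose that $jt\le W$. Let $P_t^{[j]}$ be the result of (4) with all scales after $\delta_j$ set to zero. It lies in $\mathcal R_{j,t}$ and has the same limit (5) at $-j$.

Each $P_t(\theta_i)$ is a polynomial in the scales whose coefficients are bounded uniformly over the inputs. Thus

$$|P_t(\theta_i)-P_t^{[j]}(\theta_i)|\le K\delta_j^{T+1},$$

with $K$ independent of $\delta$ and of the input. Put $\ell_{t,j}=(2/\delta_j)^t\Lambda_{j,t,j}$. Applying (6) to $P_t^{[j]}$ gives

$$|\ell_{t,j}(h_t)-z_{t,j}|\le K'\delta_j^{T+1-t}\le K'\delta,$$

where $K'$ is again independent of $\delta$ and of the input. A small $\delta$ proves (b). □

### 3.2 The sharing mechanism

Each step raises the order of each pole by one, so each signed coordinate uses one more dimension per step. To read coordinate $j$, the decoder must resolve the $j$ poles of largest scale, which takes $jt$ values. The remaining poles are too weak to affect the result.

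When $jt$ exceeds $W$, this decoder is no longer available. The coordinates before $j$ can still be read, because coordinate $j$ was always negligible to them. Its share of the state passes to them without being cleared.

### 3.3 Complex gates and signed factorizations

**Complex gates.** List a complex coordinate next to its conjugate, and count the pair as two coordinates. In (4), give the pair a common scale and two conjugate nonreal poles, distinct from all other poles. Then $g_t$ and $P_t$ are real at the nodes, and the proof applies with the real and imaginary parts of (6). Part (a) is unchanged. In part (b), a pair is recovered when its larger index $j$ satisfies $jt\le W$.

**Signed factorizations.** Maruyama (2026, Proposition B.2) realizes a factorization with $R_t$ terms at time $t$ in width $\sum_tR_t$, provided the input-mode factors are nonnegative. With arbitrary real factors, the same products form a signed scan of width $R_t$ and horizon $t$. Part (a) then gives a positive realization of width $\sum_t tR_t$. By Section 4.1 below, the factor $t$ is exactly optimal for a single output time and a readout that depends only on the clock.

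## 4 Area and rectangle laws

For lifetimes $L_1\ge\dots\ge L_n$, write

$$A=\sum_{j=1}^nL_j,\qquad R=\max_{1\le k\le n}kL_k.$$

**Theorem 4.1 (Width of the product target).** *We have $W_{\rm ex}=A$ and*

$$\max\Big\{\frac R7,\ \max_k\,(k+L_k-1)\Big\}\ \le\ W_{\rm sgn}\ \le\ W_{\rm app}\ \le\ R. \tag{7}$$

For the upper bounds, apply Theorem 3.1 to $z_{t,j}=\chi_{j,t}$. The resulting scan has $b_t=0$ for $t\ge2$. A readout at time $t\ge2$ can therefore recover $h_{t-1}$ by dividing by the current gate. Part (b) with $W=R$ gives $W_{\rm app}\le R$. Part (a), applied to each stream separately with horizon $L_j$ and continued with constant gates, gives $W_{\rm ex}\le A$.

The rest of this section proves the lower bounds. All tokens now lie in $\{\pm1\}^n$. We use the following observation: if the tokens after time $t$ are fixed to $(1,\dots,1)$, then every later output is an affine function of $h_t$.

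### 4.1 Exact computation requires the area

Suppose that $\chi_{j,L_j}=\langle c_j,h_{L_j}\rangle+d_j$ for every $j$. We construct $A$ linearly independent vectors in $\mathbb R^W$.

Let $\mathbb E$ average over independent uniform tokens, and define

$$w_j=\mathbb E[x_{1,j}\,b_1(x_1)],\qquad \bar\lambda_s=\mathbb E[\lambda_s(x_s)],\qquad \alpha_{s,j}=\mathbb E[x_{s,j}\,\lambda_s(x_s)]/\bar\lambda_s.$$

Products and quotients of vectors are coordinatewise. The division is valid because the gates are positive. For $1\le k\le L_j$ and $1\le r\le L_i$, put

$$v_{j,k}=w_j\prod_{s=2}^k\alpha_{s,j},\qquad f_{i,r}=c_i\prod_{s=2}^{L_i}\bar\lambda_s\prod_{s=r+1}^{L_i}\alpha_{s,i}.$$

The only term of $h_t$ that involves $x_1$ is $b_1(x_1)\prod_{s=2}^t\lambda_s(x_s)$. For $k\le r$, independence of the tokens therefore gives

$$\langle f_{i,r},v_{j,k}\rangle=\mathbb E\Big[\big(\langle c_i,h_{L_i}\rangle+d_i\big)\,\chi_{j,k}\prod_{s=r+1}^{L_i}x_{s,i}\Big]=\mathbb E[\chi_{i,r}\chi_{j,k}]=\mathbf 1_{\{(i,r)=(j,k)\}}. \tag{8}$$

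Suppose that a nontrivial combination of the $v_{j,k}$ vanishes. Among the indices with nonzero coefficient, choose $(i,r)$ with $r$ largest. Pairing with $f_{i,r}$ and using (8) shows that this coefficient is zero, a contradiction. Hence $W\ge A$. □

### 4.2 Erasing coordinates with the Borsuk–Ulam theorem

Equation (8) says nothing about the pairings with $k>r$. They can be very large, which is why the argument does not survive approximation. The lower bound for signs uses a different method.

Fix $k$ and put $L=L_k$. A scan with correct signs provides affine functions $\ell_1,\dots,\ell_k$ with

$$\chi_{j,L}(x)\,\ell_j(h_L(x))>0\qquad\text{for all }x\text{ and all }j\le k. \tag{9}$$

We will average the state to zero with weights whose signs agree with one of these parities.

**Definition 4.2 (Erasure).** A *$j$-weight at time $t$* is a nonzero function $\mu:\{\pm1\}^n\to\mathbb R$ with $u_j\mu(u)\ge0$ for every token $u$. At time $1$ we also require $\sum_u\mu(u)=0$. Write $E_1=b_1$, and $E_t=\lambda_t$ for $t\ge2$. Stream $j$ *erases* a set $I$ of state coordinates at time $t$ if some $j$-weight at time $t$ satisfies

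$$\sum_u\mu(u)E_t(u)_i=0\qquad\text{for all }i\in I.$$

Let $\mathcal K_{j,t}$ be the family of sets that stream $j$ erases at time $t$. It contains the empty set and is closed under taking subsets.

Given $j$-weights $\mu_1,\dots,\mu_L$, define the averaged state

$$\bar h_t=\sum_{x_{1:t}}\mu_1(x_1)\cdots\mu_t(x_t)\,h_t(x_{1:t}).$$

Since $\mu_1$ has total mass zero, all additive inputs after time $1$ cancel:

$$\bar h_1=\sum_u\mu_1(u)b_1(u),\qquad \bar h_t=\Big(\sum_u\mu_t(u)\lambda_t(u)\Big)\odot\bar h_{t-1}\quad(t\ge2). \tag{10}$$

**Lemma 4.3 (The averaged state is nonzero).** *If (9) holds for stream $j$, then $\bar h_L\ne0$ for every choice of $j$-weights. In particular, no sets $I_t\in\mathcal K_{j,t}$, $1\le t\le L$, cover all the state coordinates.*

*Proof.* Consider $\sum_x\prod_t\mu_t(x_t)\,\ell_j(h_L(x))$. Every nonzero product of weights has sign $\chi_{j,L}(x)$, and at least one is nonzero. By (9) the sum is positive. The constant term of $\ell_j$ cancels, so the sum is a linear function of $\bar h_L$. A cover would give $\bar h_L=0$ by (10). □

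The Borsuk–Ulam theorem states that every continuous map $S^d\to\mathbb R^d$ takes equal values at some pair of antipodal points (see Matoušek, 2003). It shows that a small set can be erased by most streams.

**Lemma 4.4 (Few streams fail).** *Let $I$ be a nonempty set of coordinates. At most $|I|$ streams fail to erase $I$ at time $1$. At most $|I|-1$ streams fail to erase it at any given later time.*

*Proof.* Let $J$ be a set of streams. For $\xi$ on the boundary of $[-1,1]^J$, let $\pi_\xi$ be the product distribution on tokens with mean $\xi$ on $J$ and mean zero elsewhere. Put

$$F(\xi)=\sum_u\pi_\xi(u)\,E_t(u)|_I\in\mathbb R^I.$$

This is a continuous map on a sphere of dimension $|J|-1$.

If $t=1$ and $|J|=|I|+1$, the Borsuk–Ulam theorem gives $\xi$ with $F(\xi)=F(-\xi)$. Set $\gamma=1$.

If $t\ge2$ and $|J|=|I|$, the entries of $F$ are positive. Dividing by their sum gives a map into an affine space of dimension $|I|-1$. The theorem gives $\xi$ with $F(\xi)=\gamma F(-\xi)$ for some $\gamma>0$.

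In both cases, choose $j\in J$ with $\xi_j=\pm1$. The distributions $\pi_\xi$ and $\pi_{-\xi}$ are supported on $u_j=\xi_j$ and $u_j=-\xi_j$, respectively. Hence $\xi_j(\pi_\xi-\gamma\pi_{-\xi})$ is a $j$-weight that erases $I$. Every set $J$ of the stated size thus contains a stream that erases $I$. □

In particular, every stream erases every single coordinate at each time $t\ge2$.

Suppose that $W\le k+L-2$. Split the coordinates into one set of size at most $k-1$ and at most $L-1$ singletons. Some stream $j\le k$ erases the first set at time $1$ and the singletons afterwards. This contradicts Lemma 4.3, so

$$W\ge k+L-1. \tag{11}$$

### 4.3 Finding one stream that erases everything

Lemma 4.4 allows about $k$ coordinates to be erased at each step, but the successful stream may change with the set and with the time. Lemma 4.3 needs a single stream throughout. A union bound over a fixed partition gives only (11). We instead choose a stream that often erases random sets, and then build a partition for that stream.

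**Lemma 4.5 (Covering).** *Let $m\ge2$, and let $\mathcal K_1,\dots,\mathcal K_m$ be families of subsets of a finite set $S$, each closed under taking subsets. Let $Z$ contain each element of $S$ independently with probability $p=3/(2m)$. If*

$$\prod_{t=1}^m\Pr(Z\in\mathcal K_t)\ge2^{-m},$$

*then there are sets $I_t\in\mathcal K_t$ whose union misses at most $m-1$ elements of $S$.*

*Proof.* Start with all $I_t$ empty and process the elements one at a time. Each element is either placed in one $I_t$ or discarded. If $U$ is the set of unprocessed elements, put

$$\phi_t=\Pr\big(I_t\cup(Z\cap U)\in\mathcal K_t\big),\qquad \Phi=\prod_t\phi_t.$$

Initially $\Phi\ge2^{-m}$, and always $\Phi\le1$. We make sure that $\Phi$ never decreases.

Conditioning on whether the next element is in $Z$ gives $\phi_t=(1-p)\phi_t^0+p\phi_t^1$. Closure under subsets gives $\phi_t^1\le\phi_t^0$, so $\phi_t^0>0$. Let $\rho=\max_t\phi_t^1/\phi_t^0\in[0,1]$. Then

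$$\Phi\le\big(1-p(1-\rho)\big)^m\prod_t\phi_t^0\le e^{-3(1-\rho)/2}\prod_t\phi_t^0. \tag{12}$$

If $\rho\ge1/2$, place the element in an $I_t$ that attains the maximum. The new potential is

$$\rho\prod_t\phi_t^0\ \ge\ \rho\,e^{3(1-\rho)/2}\,\Phi\ \ge\ \Phi.$$

The last inequality holds because $\ln\rho+\frac32(1-\rho)$ is concave and is nonnegative at $1/2$ and at $1$.

If $\rho<1/2$, discard the element. The new potential is $\prod_t\phi_t^0\ge e^{3/4}\Phi>2\Phi$. This can happen at most $m-1$ times.

At the end, $\phi_t$ is the indicator of $I_t\in\mathcal K_t$. Since $\Phi>0$, all these memberships hold. □

**Proposition 4.6 (Erasure by one stream).** *Take a set $S$ of coordinates, any $s\ge1$ times, and any $k\ge1$ streams. If $|S|<ks/7$, then for one of these streams $j$ there are sets $I_t\in\mathcal K_{j,t}$, one for each of these times, that cover $S$.*

*Proof.* If $s\le7$, then $|S|<k$, and by Lemma 4.4 some stream erases $S$ in one step. Otherwise let $m=\lfloor s/2\rfloor\ge4$, so that $s\le9m/4$. Take $Z$ as in Lemma 4.5. Then

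$$\mathbb E|Z|=\frac{3|S|}{2m}<\frac{27k}{56}<\frac k2.$$

*(i) Choosing the stream.* By Lemma 4.4, at each time the expected number of streams that fail to erase $Z$ is less than $k/2$. Fix $2m$ of the times and average over the $k$ streams. For some stream $j$, the probabilities $\Pr(Z\in\mathcal K_{j,t})$ at these times sum to at least $m$. List them as $r_1\ge\dots\ge r_{2m}$.

*(ii) Choosing the times.* We claim that $r_1\cdots r_m\ge2^{-m}$. This is clear if $a:=r_m\ge1/2$. Otherwise, use

$$\sum_{i\le m}(1-r_i)\le\sum_{i>m}r_i\le ma.$$

This inequality forces $a>0$. Convexity of $-\ln r$ on $[a,1]$ gives

$$\sum_{i\le m}\ln\frac1{r_i}\le\frac{\ln(1/a)}{1-a}\sum_{i\le m}(1-r_i)\le m\,\frac{a\ln(1/a)}{1-a}\le m\ln2,$$

because $a\ln(1/a)/(1-a)$ increases on $(0,1)$. This proves the claim.

*(iii) Covering.* Apply Lemma 4.5 to the times with probabilities $r_1,\dots,r_m$. At most $m-1$ coordinates remain uncovered. At least $m-1$ of the unused times differ from time $1$, and stream $j$ can erase one remaining coordinate at each of them. □

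Apply Proposition 4.6 to all $W$ coordinates, the times $1,\dots,L_k$, and the streams $1,\dots,k$. Lemma 4.3 then forces $W\ge kL_k/7$. Together with (11), this completes the proof of Theorem 4.1. □

### 4.4 Consequences

Equal lifetimes give $W_{\rm ex}=nL$ and $W_{\rm sgn}\ge nL/7$. Harmonic lifetimes give the largest possible area for a given rectangle bound.

**Corollary 4.7 (A logarithmic gap).** *Let $n=W$ and $L_j=\lfloor W/j\rfloor$. Then*

$$W_{\rm sgn}=W_{\rm app}=W,\qquad W_{\rm ex}=\sum_{j=1}^W\lfloor W/j\rfloor=W\ln W+O(W).$$

*Proof.* Here $R=L_1=W$, so the two ends of (7) agree. □

The first stream alone needs all $W$ coordinates. The other $W-1$ streams are carried at no additional width and to any accuracy.

**Corollary 4.8 (Direct sum for sparse sign representation).** *Split $nL$ variables with values in $\{1,2\}$ into $n$ blocks of size $L$. Let $p_1,\dots,p_n$ be real polynomials in all the variables, such that the strict sign of $p_j$ gives the parity of block $j$. Then together they use at least $nL/7$ distinct monomials.*

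*Proof.* Let token $t$ consist of the $t$th variable of every block. A monomial is a product of positive functions of the tokens. After rescaling, it is one coordinate of a positive scan, and the $p_j$ satisfy (9). □

**The Mamba mixer.** Suppose that the selectors see the last $w$ tokens, and that the output is affine in the state once these tokens are fixed. This covers a Mamba-1 mixer with convolution width $w$. Leave the tokens at times $1,w+1,\dots,(\lfloor L/w\rfloor-1)w+1$ free, and fix all others to $(1,\dots,1)$. Each block of $w$ steps is then one positive step depending on one free token. Reporting $n$ parities of length $L$ at time $L+1$ thus requires at least $n\lfloor L/w\rfloor/7$ state entries, summed over all channels.

## 5 Linear coupling between layers

In the residual construction of Maruyama (2026, Proposition B.1), the blocks do not read one another's states, and the total width is conserved. We now allow each layer to read the earlier layers linearly.

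**Definition 5.1 (Positive cascade).** A positive cascade of depth $D$ and total width $W$ computes

$$h_0=0,\qquad h_t=M_t(x_t)h_{t-1}+b_t(x_t),\qquad \widehat y_t=C_t(x_t)h_t,$$

with continuous selectors. The $W$ coordinates are divided into $D$ fixed blocks, possibly empty. Each $M_t(x)$ is block lower triangular, and its diagonal blocks are diagonal matrices with entries in $(0,1)$.

**Theorem 5.2 (Depth and total width).** *Let $L_1=\dots=L_n=L$. Every positive cascade of depth $D$ that gets the signs of the product target right has*

$$W\ge\max\Big\{n+L-1,\ \frac{nL}{14D}\Big\}. \tag{13}$$

*Conversely, the states $z_1,\dots,z_L$ of any real signed scan of width $n$ can be recovered linearly, to any accuracy, from a positive cascade of depth $D$ with*

$$W\le8\max\{n,\ L,\ 2nL/D\}. \tag{14}$$

*Hence the optimal total width for the product target is $\Theta(nL/D+n+L)$, both for signs and for arbitrary accuracy.*

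*Proof.* *(i) Lower bound.* Define erasure using $b_1$ and the diagonal entries of $M_t$. Lemma 4.4, Proposition 4.6 and the first assertion of Lemma 4.3 hold with the same proofs. The recurrence in (10) becomes

$$\bar h_t=\Big(\sum_u\mu_t(u)M_t(u)\Big)\bar h_{t-1}.$$

The averaged matrices are lower triangular, so an initial segment of $\bar h$ that is zero stays zero. Some stream erases the first $\min\{W,n-1\}$ coordinates at time $1$. It then erases the next coordinate at each later time. Since $\bar h_L\ne0$, we get $W\ge n+L-1$. This also proves (13) when $L<D$.

If $L\ge D$, take $D$ consecutive windows of $s=\lfloor L/D\rfloor$ times, starting at time $1$. Let block $d$ have width $W_d$. By Proposition 4.6, applied to the streams that fail, at most $7W_d/s$ streams fail to cover block $d$ during window $d$. If $7W/s<n$, then one stream succeeds for all $d$.

Use the weights of this stream, with arbitrary weights for it at any remaining times. The first block of $\bar h$ is zero after the first window and stays zero. During the second window, the second block is therefore acted on only by its own diagonal, so it also becomes zero. Continuing gives $\bar h_L=0$, a contradiction. Hence $W\ge ns/7\ge nL/(14D)$.

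*(ii) Upper bound.* Put

$$G=\min\{\lceil D/2\rceil,n,L\},\qquad k=\lceil n/G\rceil,\qquad \tau=\lceil L/G\rceil.$$

Divide the signed coordinates into $G$ groups of size at most $k$. Divide time into at most $G$ phases of length at most $\tau$. Use $2G-1\le D$ blocks, each of width $k\tau$.

During phase $r$, store group $g$ in block $g+r-1$, using Theorem 3.1(a) with horizon $\tau$. Distinct groups occupy distinct blocks. At the first time $t$ of a phase, restart the construction with the group's signed state $z_t$ as its first additive input. The identities (4)–(6) hold for any value of that input, and the encoded state is linear in it.

For $r=1$, this input is $\beta_1(x_1)$. For $r\ge2$, it is $a_t(x_t)\odot z_{t-1}+\beta_t(x_t)$, and $z_{t-1}$ is a linear function of block $g+r-2$ at time $t-1$. The restart is thus a permitted coupling from the preceding block, together with a zero gate on the receiving block. Give idle blocks zero gates as well.

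This simulation is exact. Replacing the zero gates by a small $\eta>0$ gives a positive cascade. By compactness, its error tends to zero uniformly with $\eta$. Its total width is at most $2G(2n/G)(2L/G)=8nL/G$, which gives (14). For the product target, append one step with $M_{L+1}=I/2$ and $b_{L+1}=0$. □

## 6 Relation to existing results

The closest lower bound is due to Basu et al. (2008). They show that sign-representing one parity on $\{1,2\}^L$ takes exactly $L+1$ monomials. Removing one term per variable by a sign-preserving combination of restrictions is their idea, and it is the singleton case of our erasure argument. Corollary 4.8 is a direct-sum version of their theorem. We know of no earlier lower bound for this problem that grows as the product of the number of streams and their length.

Ran-Milo et al. (2024) compare real and complex time-invariant SSMs with scalar input and output. One complex mode can require order $T$ real modes, but $T$ real modes reproduce any number of complex modes up to time $T$. They suggest extending the theory to selective models. Our results show that, for positive gates, selectivity changes the cost from $T$ to $nT$. This remains true with scalar input and output: encode the corners of the cube as distinct scalar tokens, and let a final query token select the stream.

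Sarrof et al. (2024), Grazzi et al. (2025) and Shakerinava et al. (2026) prove impossibility results for state tracking at finite precision and unbounded length. Cirone et al. (2024) describe the closure of diagonal selective models at unbounded width. Our bounds concern the width at a given length, with no restriction on precision.

Several tools have classical sources. Extracting a leading coefficient from values of a product is Ben-Or's interpolation trick (see Nisan and Wigderson, 1997). Savings from separated scales are characteristic of border rank (Bini, 1980), which can fail to be additive (Schönhage, 1981; Christandl et al., 2020). Corollary 4.7 is such a failure for positive scans, with both widths determined exactly. The exact bound in Section 4.1 is related in spirit to the splitting theorem of Lovitz and Petrov (2023) for dependent product tensors.

Borsuk–Ulam methods have also been used for sign-rank lower bounds (Frick et al., 2026). The proof of Lemma 4.5 uses conditional expectations in the manner of Erdős and Selfridge (1973). Its statement resembles Talagrand's (1995) inequality for control by several points.

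## 7 Conclusion

In a selective scan with a linear readout, requiring positive gates multiplies the worst-case width by the horizon. For products with different lifetimes, exact computation costs the area of the lifetime diagram, and approximation costs its largest rectangle up to a constant. For equal lifetimes, linear coupling between $D$ layers divides the total cost by order $D$, until it reaches order $n+L$.

We have not determined the best constant in (7), and we do not know whether $W_{\rm app}=R$ for all lifetimes. The lower bounds depend on the linear readout, since a nonlinear decoder can read parity from a counter. The constructions use readout weights of order $(2/\delta_j)^t$, which are extremely large in Theorem 3.1(b). They determine what is representable and are not numerically practical.

## References

S. Basu, N. Bhatnagar, P. Gopalan, and R. J. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, 17, 2008. arXiv:math/0702773.

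D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

M. Christandl, F. Gesmundo, M. Michałek, and J. Zuiddam. Border rank non-additivity for higher order tensors. arXiv:2007.05458, 2020.

N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, and T. Lyons. Theoretical foundations of deep selective state-space models. In *NeurIPS*, 2024.

T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. In *ICML*, 2024.

P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 14, 1973.

F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

R. Grazzi, J. Siems, et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. In *ICLR*, 2025.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. In *Conference on Language Modeling*, 2024.

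A. Lahoti, K. Y. Li, B. Chen, C. Wang, A. Bick, J. Z. Kolter, T. Dao, and A. Gu. Mamba-3: Improved sequence modeling using state space principles. arXiv:2603.15569, 2026.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11, 2023.

Y. Maruyama. Selectivity makes state-space models universal sequence approximators. In *NeurIPS*, 2026.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen. Provable benefits of complex parameterizations for structured state space models. In *NeurIPS*, 2024.

Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. In *NeurIPS*, 2024.

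A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.
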